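# A log log barrier for least-squares power-law modeling of learning curves, with applications to POS tagging

Claude

*Autonomous unpublished manuscript*

## Abstract

The final accuracy of a learner is often estimated by fitting $c-ax^{-b}$ to the learning curve observed so far and reading off $c$. Vilares, Darriba and Ribadas call the resulting sequence the asymptotic backbone, and state that it converges to the true value for every increasing, concave and bounded curve. We study when this holds for least-squares fits to exact observations, with sample sizes and weights fixed in advance. Assume that, for some $\lambda>1$, the total weight of the sizes in $[X,X^\lambda]$ stays away from zero as $X\to\infty$. Then the backbone is correct for every curve if and only if the weight in $[X,X^2]$ is bounded, which for equal weights requires doubly exponential sampling. If that weight is unbounded, some curve makes the backbone accumulate at every value above the true one. If it is bounded, the error after $x$ examples has exact order $1/\log\log x$ even on a curve that saturates exponentially fast.

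For equal weights, we also find the exact assumptions that restore correctness on the usual schedules. A nonincreasing bound $G$ on the accuracy still to be gained is sufficient if and only if $G(x)=o(x^{-1/2})$ for constant steps, and if and only if $G(x)=O((\log x)^{-1/2})$ for geometric steps. Failure at the first threshold already occurs for the expected accuracy of a lexicon-based part-of-speech tagger trained on independent words.

## 1. Introduction

Annotating a corpus is expensive, so one would like to know early how accurate a tagger can eventually become. Vilares, Darriba and Ribadas (2017), hereafter VDR, propose to fit a curve after each new observation and to follow the asymptotes of the successive fits. Training stops when the gain that the current fit still predicts, its *layer of convergence*, falls below a threshold.

The guarantee offered for this procedure is unusually general. The learning curve need not belong to the fitted family. It only has to be increasing, concave and bounded, and the sample sizes may be spaced in any way. Under these hypotheses VDR state that the asymptotes converge to the final accuracy (their Theorem 1 and its proof) and that the layers tend to zero (their Theorem 3). They also state that convergence persists when an artificial observation, an *anchor*, is placed at infinity (their Theorem 6).

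We ask how strong a guarantee of this kind can be for the power family and least squares, the combination that VDR use. With the constant step of their experiments, continued indefinitely, all three statements fail. Convergence can be recovered by spacing or weighting the observations differently. However, among schemes that do not neglect arbitrarily long ranges of sample sizes, every such repair slows the convergence to $1/\log\log x$ on very simple curves. These results are asymptotic and do not contradict the measurements of VDR on finite corpora.

Section 2 reviews earlier work and Section 3 fixes the framework. Section 4 proves the characterization and the lower bound. Section 5 determines the thresholds for constant and geometric steps, and Section 6 concludes.

## 2. The state of the art

We group earlier work by its bearing on correctness, on robustness and on natural language processing (NLP).

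### 2.1. Working on correctness

Power laws are a standard model for learning curves (Frey and Fisher, 1999; Viering and Loog, 2023). The curves are usually sampled with constant steps (John and Langley, 1996) or geometric ones (Provost et al., 1999). The framework of VDR was later extended to adaptive schedules and absolute error thresholds (Vilares et al., 2020, 2022).

Classical consistency theorems for nonlinear least squares assume a correct model (Jennrich, 1969; Wu, 1981), or a random design and a compact parameter set (White, 1981). Robinson (2012) treats noisy power-law trends. The exponent $1/2$ is critical in that literature because faster trends are lost in the noise. Here there is no noise, and it is the slower curves that cause trouble. Efrem (2026) analyzes linear least squares on sliding windows when the form of the asymptotic expansion is known.

Interpolating a power curve at three geometric sizes is Aitken's $\Delta^2$ process, which may diverge but cannot converge to a wrong limit (Lubkin, 1952; Tucker, 1967). Delahaye and Germain-Bonne (1982) proved that no method accelerates all logarithmically convergent sequences. Our lower bound is in a similar spirit, but it concerns one method and gives an exact rate on explicit curves.

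### 2.2. Working on robustness

Brown and Grabovsky (2024) and Wang and Xu (2026) quantify how extrapolation amplifies small observation errors. Mlodozeniec and Frei (2026) show that nearly optimal scaling-law fits can make very different predictions. The failures below persist with exact data and global optimization, along a single fixed curve observed forever.

### 2.3. An overview for the NLP domain

Kolachina et al. (2012) extrapolate learning curves for machine translation. Figueroa et al. (2012) and Johnson et al. (2018) use weighted fits that favor the larger samples. Our tagger is the memorizing learner of Hutter (2021), whose error is the expected missing mass of Good (1953).

### 2.4. Our contribution

Among *persistent* schemes, a class that includes constant and geometric steps with weights bounded below, we characterize those that are correct for every learning curve. We then show that all of these converge at rate $1/\log\log x$ on simple curves (Theorem 8). For equal weights and constant or geometric steps, we characterize the bounds on the remaining gain that ensure correctness, including the borderline cases (Theorem 12). We know of no earlier necessary and sufficient condition for either question. The counterexamples use the classical gliding-hump method of summability theory.

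## 3. The formal framework

We write $a_n\asymp b_n$ when $a_n/b_n$ eventually lies between two positive constants, and $y_+=\max(y,0)$.

### 3.1. The mathematical support

We need a form of the cut criterion of Karlin and Novikoff (1963).

**Theorem 1** (Sign changes). *Let $\psi,\Phi$ be continuous convex functions on an interval carrying a positive measure $\nu$. Let $r$ have the sign of $\psi$ at every point, and not vanish $\nu$-almost everywhere. If $\int r\,d\nu=\int t\,r\,d\nu=0$ and $r\Phi$ is integrable, then $\int r\Phi\,d\nu\ge0$. The inequality is strict if $\Phi$ is strictly convex.*

**Proof.** The function $r$ takes both signs, and $\{\psi<0\}$ is an interval. Suppose that $\psi$ takes positive values on only one side of it, and let $\tau$ be the endpoint on that side. Then $(t-\tau)r$ has constant sign and is nonzero wherever $r$ is, although its integral vanishes. This is impossible, so both endpoints $\tau_1<\tau_2$ are zeros of $\psi$.

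Let $\ell$ be the affine function agreeing with $\Phi$ at $\tau_1,\tau_2$. Then $\int r\Phi\,d\nu=\int r(\Phi-\ell)\,d\nu$. The last integrand is nonnegative, and in the strictly convex case it is positive wherever $r\ne0$. ∎

### 3.2. The working hypotheses

We keep the hypotheses of VDR and single out a subclass that comes from an actual tagger.

**Definition 1.** A *learning curve* is a continuous, strictly increasing, concave function $f:[1,\infty)\to(0,100]$. Its *final accuracy* is $\alpha=\lim_{x\to\infty}f(x)$ and its *gap* is $g=\alpha-f$. It is a *lexicon curve* if
$$g(x)=100\sum_j p_j(1-p_j)^x,\qquad p_j>0,\qquad 100\sum_jp_j<\alpha .$$

To interpret the latter, draw $x$ training tokens independently, where word $j$ has probability $p_j$ and a unique tag. The tagger labels word $j$ correctly exactly when it has seen it, and labels all remaining tokens with a fixed success rate. For a suitable rate, its expected accuracy is $f(x)$.

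### 3.3. The notational support

**Definition 2.** A *learning scheme* consists of integers $1\le x_1<x_2<\cdots$, the *nodes*, and weights $w_i>0$ with $W_n=\sum_{i\le n}w_i\to\infty$. It is *unweighted* if all $w_i=1$. With $M(X)=\sum_{X\le x_i\le X^2}w_i$, the scheme is

- *sparse* if $M$ is bounded;
- *dense* if $M(X)\to\infty$;
- *persistent* if $\liminf_{X\to\infty}\sum_{X\le x_i\le X^\lambda}w_i>0$ for some $\lambda>1$.

An unweighted scheme is persistent exactly when $\limsup\log x_{i+1}/\log x_i<\infty$. Constant and geometric steps with weights bounded below are dense, hence persistent.

We write $\langle h,k\rangle_n=\sum_{i\le n}w_ih(x_i)k(x_i)$, with norm $\|h\|_n$ and mean $\bar h=\langle h,1\rangle_n/W_n$. The level $n$ of a mean is clear from the context. Without a subscript, sums run over all nodes, which defines $\ell^2(w)$. Put $t=\log(x/x_1)$, $t_i=t(x_i)$ and $u_b=e^{-bt}$, and let $u_\infty$ be the indicator of $x_1$.

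**Definition 3.** The *power family* $\Pi$ consists of the following functions on $[x_1,\infty)$:

- $c-au_b$ with $a\ge0$ and $0<b\le\infty$, having exponent $b$ and asymptote $c$;
- $c+at$ with $a>0$, having exponent $0$ and asymptote $+\infty$.

A *learning trend* of level $n\ge3$ is a minimizer $A_n$ of $\|f-A\|_n$ over $\Pi$. Its exponent is $b_n$, its asymptote is $\alpha_n$ and its *layer of convergence* is $\chi_n=\alpha_n-A_n(x_n)$. The sequence $(\alpha_n)$ is the *asymptotic backbone*. The scheme is *correct for $f$* if $\alpha_n\to\alpha$.

The exponents $0$ and $\infty$ describe limits of ordinary power curves, and are included only so that the minimum is attained. All our statements hold for every choice of minimizers.

Define the unit vectors
$$\varphi_{n,b}=\frac{u_b-\bar u_b}{\|u_b-\bar u_b\|_n}\quad(b>0),\qquad \varphi_{n,0}=\frac{\bar t-t}{\|\bar t-t\|_n},$$
whose values at the nodes are continuous in $b\in[0,\infty]$. Put $R_n(b)=\langle g,\varphi_{n,b}\rangle_n$, which is positive by Chebyshev's sum inequality. The best fit with exponent $b$ is $\bar f-R_n(b)\varphi_{n,b}$, with squared error $\|g-\bar g\|_n^2-R_n(b)^2$. Thus trends exist, and $b_n$ maximizes $R_n$. If $b_n>0$ and $u=u_{b_n}$, then
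$$0\le\chi_n\le\alpha_n-\alpha+\bar g=\frac{R_n(b_n)\,\bar u}{\|u-\bar u\|_n}.\tag{1}$$
Since $\bar g\to0$, we always have $\liminf\alpha_n\ge\alpha$, and correctness implies $\chi_n\to0$. Moreover,
$$R_n(b_n)\ge R_n(\infty)=\frac{w_1(g(x_1)-\bar g)}{\sqrt{w_1-w_1^2/W_n}}\longrightarrow\sqrt{w_1}\,g(x_1)>0.\tag{2}$$

The next result describes what can remain of a bounded combination of fits as the level grows.

**Theorem 2** (Weak limits). *Let $n_k\to\infty$, $\beta_k\to b\in[0,\infty]$ and $\beta_k'\to0$. Let $D_k$ be a linear combination of $1,\varphi_{n_k,\beta_k},\varphi_{n_k,\beta'_k}$ with $\|D_k\|_{n_k}$ bounded, set to zero beyond $x_{n_k}$. Then a subsequence converges at every node, and weakly in $\ell^2(w)$, to a multiple $\mu u_b\in\ell^2(w)$. If $b=0$, the limit is zero.*

**Proof.** Pass to a subsequence with a weak, hence pointwise, limit $D\in\ell^2(w)$.

Suppose that $b<\infty$. Before truncation, $D_k$ solves $\partial_t(\partial_t+\beta_k)(\partial_t+\beta_k')D_k=0$. The fundamental systems normalized at $t=0$ converge to a basis of $\operatorname{span}(1,t,u_b)$ if $b>0$, and of $\operatorname{span}(1,t,t^2)$ if $b=0$. If $b=\infty$, use instead the functions $1$, $(1-u_{\beta'_k})/\beta'_k$ (read as $t$ when $\beta_k'=0$) and $u_{\beta_k}$, which converge to $1,t,u_\infty$.

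In each case the three limiting functions are linearly independent on the first three nodes. The coefficients of $D_k$ therefore converge. Hence $D$ is a polynomial in $t$, plus a multiple of $u_b$ if $b>0$. The polynomial vanishes, because $D\in\ell^2(w)$ and the total weight is infinite. ∎

## 4. The abstract model

We first show that sparse schemes are always correct, then that the other persistent schemes are not, and finally what correctness costs.

### 4.1. Correctness

**Theorem 3** (Correctness). *A sparse scheme is correct for every learning curve, and $|\alpha_n-\alpha|+\chi_n=O(\bar g)$.*

**Proof.** Let $K=\sup M$. For every $T>0$, the nodes with $T\le t\le2T$ have total weight at most $K$. For $0<b\le\infty$, put $u=u_b$ and $v=1-u$. Summation over dyadic ranges of $bt$ gives
$$\langle u,v\rangle_n\le4K,\qquad\sum_{v(x_i)\le\eta}w_iv(x_i)\le4K\eta\quad(0<\eta\le\tfrac12).\tag{3}$$
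The first bound uses $uv\le\min(bt,1/(bt))$. The second uses $v\le bt\le2\eta$ on the nodes concerned. Both are trivial for $b=\infty$.

Put $V=\|u-\bar u\|_n^2$ and $L=W_n\bar v$. Direct expansion and the inequality $u-\bar u\le\bar v$ give
$$V=L\bar u-\langle u,v\rangle_n=\|v\|_n^2-L^2/W_n,\qquad R_n(b)\sqrt V\le\bar gL.\tag{4}$$

We claim that $R_n(b)\to0$ along any sequence of levels $n\to\infty$ and positive exponents for which $V\to0$. Since $v(x_1)=0$, we have $w_1\bar v^2\le V$, so $\bar u\to1$. By (3) and (4), $L$ is bounded, and then $\|v\|_n\to0$. Splitting the sum $L$ at $v=\eta$, where $\eta=\|v\|_n$, gives
$$L\le4K\eta+\|v\|_n^2/\eta=(4K+1)\|v\|_n.$$
By (4), eventually $V\ge\|v\|_n^2/4$ and $R_n(b)\le2(4K+1)\bar g$, which proves the claim.

At a fixed level, $V\to0$ and $R_n(b)\to R_n(0)$ as $b\downarrow0$. The claim therefore also gives $R_n(0)\to0$. By (2), for all large $n$ the optimal exponent is positive and has $V\ge V_0$, for some constant $V_0>0$. Now (1), (3) and (4) yield
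$$0\le\chi_n\le\alpha_n-\alpha+\bar g\le\bar g\,\frac{L\bar u}{V}\le\bar g\Bigl(1+\frac{4K}{V_0}\Bigr).\qquad∎$$

Any nodes with $x_1\ge2$ can be made sparse by taking $w_1=1$ and
$$w_i=1-\frac{\log x_{i-1}}{\log x_i}\qquad(i\ge2).$$
Indeed, $w_i\le\log\log x_i-\log\log x_{i-1}$ gives $M\le1+\log2$. The total weight is infinite because $\prod_{i=2}^n(1-w_i)\to0$.

### 4.2. Divergence

We shall add to the curve a long, nearly flat arc of a power law. The arc gains very little accuracy but points to an asymptote of our choice, and the fit follows it if it carries enough weight. Let $n(X)$ denote the number of nodes not exceeding $X$.

**Theorem 4** (Tracking). *Let the scheme be persistent, and fix $a,s>0$ and $y\in\ell^2(w)$. Let $X\to\infty$ along a sequence with $M(\sqrt X)\to\infty$. Put $n=n(X)$ and $B_X=c_X-ax^{-s/\log X}$, with $c_X$ real. Suppose that functions $f_X$ and $A_X\in\Pi$ satisfy*
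$$\|f_X-B_X+y\|_n\to0,\qquad\|f_X-A_X\|_n\le\|f_X-B_X\|_n+\eta_X,$$
*where $\eta_X\ge0$. If $\eta_X\to0$, or if the scheme is dense and $\eta_X$ is bounded, then $\sup_{x\ge x_1}|A_X-B_X|\to0$.*

**Proof.** We may assume $c_X=0$ and pass freely to subsequences. Put $D_X=B_X-A_X$ and $y_X=B_X-f_X$, both truncated at level $n$. Then $y_X\to y$ in $\ell^2(w)$ and $\|D_X-y_X\|\le\|y_X\|+\eta_X$. Hence $\|D_X\|$ is bounded and
$$\|D_X\|^2\le2\langle y_X,D_X\rangle+2\eta_X\|y_X\|+\eta_X^2.\tag{5}$$
Let the exponents $b_X$ of $A_X$ converge to $b$. By Theorem 2, we may assume that $D_X\to\mu u_b$ weakly.

Suppose that $b>0$. At each fixed node $B_X\to-a$, so $A_X\to-a-\mu u_b$. The first two nodes then show that the asymptote of $A_X$ tends to $-a$. As $A_X$ does not exceed its asymptote,
$$D_X\ge a(1-e^{-s/2})-o(1)\quad\text{at the nodes in }[\sqrt X,X].$$
These nodes have weight $M(\sqrt X)\to\infty$, contradicting the bound on $\|D_X\|$. Thus $b=0$ and $D_X\to0$ weakly. If $\eta_X\to0$, then (5) gives $\|D_X\|\to0$.

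Put $\theta=\log x/\log X$, and consider the ranges $[\lambda^{-5},\lambda^{-4}]$, $[\lambda^{-3},\lambda^{-2}]$ and $[\lambda^{-1},1]$ of $\theta$. Their weights stay away from zero. In the dense case, with $\lambda=2$, they tend to infinity. Under either hypothesis we can therefore choose a node in each range at which $D_X\to0$. We may assume that their coordinates $\theta_1<\theta_2<\theta_3$ converge, necessarily to distinct limits.

Since $B_X=-ae^{-s\theta}$, the two increments of $A_X$ between these nodes have positive limits. In particular, $s_X=b_X\log X$ is eventually finite. The ratio of the increments is
$$\int_{\theta_2}^{\theta_3}e^{-s_X\theta}\,d\theta\Big/\int_{\theta_1}^{\theta_2}e^{-s_X\theta}\,d\theta,\tag{6}$$
which is continuous in all its arguments and strictly decreasing in $s_X$. Hence $s_X\to s$. Writing $A_X=c'_X-a'_Xe^{-s_X\theta}$, the values at two of the nodes now give $a'_X\to a$ and $c'_X\to0$. This implies uniform convergence on $\theta\ge0$. ∎

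Such arcs can be produced by a finite vocabulary of small total probability.

**Theorem 5** (Blocks). *Fix $a,s>0$ and put $b=s/\log X$. For all large $X$ there are a constant $\gamma_X$ and a continuous, convex, nonincreasing function $h_X\in\ell^2(w)$, positive on $[1,X)$ and tending to zero, such that*
$$h_X\le2as,\qquad|\gamma_X-a|\le2as,\qquad\|h_X-ax^{-b}+\gamma_X\|_{n(X)}\to0.$$
*If the weights are bounded, one can take $h_X=100\sum_{j=1}^Jp_j(1-p_j)^x$ with $100\sum_jp_j\le2as$.*

**Proof.** In general, take $h_X=a(x^{-b}-e^{-s})_+$ and $\gamma_X=ae^{-s}$.

For bounded weights, let $d\Lambda=az^{b-1}dz/\Gamma(b)$ on $(0,\infty)$. Then $\int e^{-xz}d\Lambda=ax^{-b}$ and $\Lambda(0,z]=az^b/\Gamma(1+b)$. Starting from $z_0=1$, define $z_j\in(0,z_{j-1})$ by
$$\Lambda[z_j,z_{j-1}]=100p_j,\qquad p_j=1-e^{-z_j}\le z_j.$$
The $p_j$ are summable, so $z_j\downarrow0$. Also $z_1\to0$ as $X\to\infty$, since $\Lambda[z,1]\to0$ for each fixed $z>0$.

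Let $J$ be the first index with $z_J\le X^{-2}$, and put $\gamma_X=\Lambda(0,z_J]$. This differs from $\Lambda(0,X^{-2}]$ by at most $100p_J$. Therefore
$$\gamma_X\to ae^{-2s},\qquad100\sum_{j\le J}p_j\to a(1-e^{-2s})<2as.$$
For $1\le x\le X$, the difference $h_X-ax^{-b}+\gamma_X$ equals
$$\sum_{j\le J}\int_{z_j}^{z_{j-1}}(e^{-xz_j}-e^{-xz})\,d\Lambda+\int_0^{z_J}(1-e^{-xz})\,d\Lambda-\int_1^\infty e^{-xz}\,d\Lambda .$$
The first term is nonnegative and at most
$$100\sum_jz_j(e^{-xz_j}-e^{-xz_{j-1}})\le100\min\Bigl(z_1,\int_0^\infty zxe^{-xz}dz\Bigr)=100\min(z_1,1/x).$$
The other two integrals are at most $\gamma_X/X$ and $ae^{-x}/\Gamma(b)$, once $b\le1$. For each of these three bounds, the sum of squares over the integers $x\le X$ tends to zero. ∎

Following VDR, an *anchored trend* of level $n$ with anchor $\zeta_n$ minimizes $\|f-A\|_n^2+(A(\infty)-\zeta_n)^2$ over $\Pi$.

**Theorem 6** (Divergence). *Let the scheme be persistent and not sparse, and let $0<\alpha\le100$. There is a learning curve with final accuracy $\alpha$ whose backbone has every point of $[\alpha,\infty]$ as a limit point and whose layers are unbounded. If the weights are bounded, it can be a lexicon curve. If the scheme is dense, the same curve has both properties for anchored trends, with any bounded sequence of anchors.*

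**Proof.** Let $(a_k)$ list every positive rational infinitely often, and take $0<\delta_1<\alpha/2$. Suppose that $h_1,\dots,h_{k-1}$ and $\delta_k$ have been chosen. Apply Theorem 5 with $a=a_k$ and $s=\delta_k/(2a_k)$, and put
$$y=\sum_{j<k}h_j,\qquad f_X=\alpha-y-h_X,\qquad B_X=\alpha+\gamma_X-a_kx^{-s/\log X}.$$
There are arbitrarily large $X$, and corresponding $\eta_k>0$, such that every $A\in\Pi$ satisfies
$$\|f_X-A\|_{n(X)}\le\|f_X-B_X\|_{n(X)}+\eta_k\ \Longrightarrow\ \sup|A-B_X|\le1/k.\tag{7}$$
Otherwise Theorem 4 would fail with $\eta_X=1/X$ along a sequence with $M(\sqrt X)\to\infty$. For a dense scheme, the same argument allows $\eta_k=k$, and we make that choice.

Fix such an $X\ge k$, and call the resulting objects $h_k,f_k,B_k,n_k$. Put
$$\delta_{k+1}=\min\bigl(\delta_k/2,\ \eta_k/(8\sqrt{W_{n_k}})\bigr).$$

The sum $g=\sum_kh_k$ converges uniformly. It is continuous, convex, positive and smaller than $\alpha$, and it tends to zero. Hence $f=\alpha-g$ is a learning curve, and it is a lexicon curve if lexicon blocks are used.

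We have $\|f-f_k\|_{n_k}\le2\delta_{k+1}\sqrt{W_{n_k}}\le\eta_k/4$. By (7), therefore, $\sup|A-B_k|\le1/k$ whenever
$$\|f-A\|_{n_k}\le\|f-B_k\|_{n_k}+\eta_k/2.\tag{8}$$
The trend $A_{n_k}$ satisfies (8), so
$$|\alpha_{n_k}-\alpha-a_k|\le\delta_k+1/k,\qquad\chi_{n_k}\ge a_k-\delta_k-2/k.$$
Both properties follow, since the set of limit points is closed.

An anchored trend satisfies $\|f-A\|_{n_k}\le\|f-B_k\|_{n_k}+|B_k(\infty)-\zeta_{n_k}|$. The last term is bounded along the indices at which $a_k$ has any given value. As $\eta_k=k$ in the dense case, (8) eventually holds along those indices, and the same conclusions follow. ∎

The *canonical* anchor of VDR is the previous anchored asymptote. On a dense scheme it gives an unbounded backbone for the curve above, since a bounded backbone would supply bounded anchors and contradict the theorem.

### 4.3. The price of correctness

A sparse scheme accumulates weight so slowly that its first observations keep a large influence.

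**Theorem 7** (Rate). *Let the scheme be sparse. Suppose that $g(x)=O(x^{-\varepsilon})$ for some $\varepsilon>0$, and that $\log g$ is a strictly convex or strictly concave function of $\log x$. Then $|\alpha_n-\alpha|\asymp1/W_n$.*

**Proof.** Sparsity gives $u_\beta\in\ell^1(w)$ for all $\beta>0$, and hence $g\in\ell^1(w)\cap\ell^2(w)$. The upper bound follows from Theorem 3. For the lower bound, we show that every subsequence has a further one on which $W_n(\alpha_n-\alpha)$ has a nonzero limit.

Assume that $b_n\to b$. If $b=0$, Theorem 2 gives $R_n(b_n)\to0$ along a subsequence, contrary to (2). So $b>0$. Put $R(\beta)=\langle g,u_\beta\rangle/\|u_\beta\|$. Dominated convergence gives $R_n(b_n)\to R(b)$, and also $R_n(\beta)\to R(\beta)$ for each $\beta>0$. Thus $b$ maximizes $R$ on $(0,\infty]$. With $a=R(b)/\|u_b\|$ and $r=g-au_b$, equation (1) gives
$$W_n(\alpha_n-\alpha)\longrightarrow-\sum_iw_ir(x_i).\tag{9}$$

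The exponent $b$ is finite. Indeed, as $\beta\to\infty$ we have $\|u_\beta\|^2=w_1+O(u_\beta(x_2)^2)$, while
$$\langle g,u_\beta\rangle\ge w_1g(x_1)+w_2g(x_2)u_\beta(x_2).$$
So $R(\beta)>R(\infty)$ for large $\beta$.

The definition of $a$ and the condition $R'(b)=0$ now give $\langle r,u_b\rangle=\langle r,tu_b\rangle=0$. The function $r$ has the sign of $\psi=\log g-\log a+bt$, which is strictly convex or strictly concave and so has at most two zeros. Apply Theorem 1 to $r$ or $-r$, with $\Phi=e^{bt}$ and with mass $w_iu_b(x_i)$ at $t_i$. It shows that the sum in (9) is nonzero. ∎

The hypotheses cover gaps proportional to $(x+1)^{-\beta}$, or to $x^{-\beta}+x^{-\beta'}$ with distinct positive exponents. They also cover the one-word lexicon curve $100-50\cdot2^{-x}$.

**Theorem 8** (Dichotomy). *A persistent scheme is correct for every learning curve if and only if it is sparse. In that case, every curve as in Theorem 7 satisfies*
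$$|\alpha_n-\alpha|\asymp\frac1{\log\log x_n}.$$

**Proof.** Theorems 3 and 6 give the equivalence. The range $[2,x_n]$ is covered by $O(\log\log x_n)$ intervals $[X,X^2]$, so sparsity gives $W_n=O(\log\log x_n)$. It also contains of the order of $\log\log x_n$ disjoint intervals $[X,X^\lambda]$, so persistence gives the reverse bound. Theorem 7 completes the proof. ∎

For an unweighted persistent scheme, correctness on all curves thus forces $x_n\ge\exp(\exp(cn))$ for some $c>0$ and all large $n$. The slow rate comes from the method and not from the data: on $100-50\cdot2^{-x}$, the last observation alone has an exponentially small error.

## 5. The usual schedules

A user may prefer to keep ordinary least squares and assume more about the curve. All schemes in this section are unweighted.

**Definition 4.** A scheme is *linear* if $x_i/i$ has a finite positive limit, and *geometric* if $(\log x_i)/i$ has one. For $y\ge0$, put
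$$S(y)=\sup\{\langle y,u_b\rangle/\|u_b\|:\ 0<b\le\infty,\ u_b\in\ell^2\}.$$

If a scheme is not correct for $f$, then $\alpha_n\ge\alpha+\delta$ for some $\delta>0$ and infinitely many $n$, which we call *bad levels*. Since $R_n\le\|g\|_n$, equation (1) shows that at a bad level either $b_n=0$, or $u=u_{b_n}$ satisfies
$$\|u/\bar u-1\|_n\le\|g\|_n/\delta.\tag{10}$$

### 5.1. The sufficient conditions

**Theorem 9.** *Any unweighted scheme is correct for $f$ if $\limsup_{x\to\infty}\sqrt x\,g(x)<g(x_1)/8$.*

**Proof.** Suppose not, and consider the bad levels. As $x_i\ge i$, we have $\|g\|_n^2=O(\log n)$. When $b_n>0$, the first coordinate in (10) gives $1/\bar u=O(\sqrt{\log n})$. But $b_n\ge\beta$, for a fixed $\beta\in(0,1)$, implies $\bar u=O(n^{-\beta})$. So $b_n\to0$ along the bad levels.

Let $\varphi=\varphi_{n,b}$ with $b\le1/8$. We claim that
$$\sum_{i\le n}x_i^{-1/2}\varphi(x_i)_+\le8.\tag{11}$$
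Extend $\varphi$ to $x>0$ by its formula, and let $z<x_n$ be its zero. For $x\le ze^{-8}$,
$$-\frac{d\log\varphi}{d\log x}=\frac b{1-(x/z)^b}\le b+\frac1{\log(z/x)}\le\frac14,$$
with the limiting interpretation at $b=0$. So $x^{1/4}\varphi(x)$ is nondecreasing there. Let $\xi$ be the largest point of $(0,ze^{-8}]$ with $\sqrt\xi\,\varphi(\xi)\le1$. We split the sum in three.

- For $x\le\xi$ we have $\varphi(x)\le(x\xi)^{-1/4}$. These nodes contribute at most $\xi^{-1/4}\sum_{1\le j\le\xi}j^{-3/4}\le4$.
- For $\xi<x\le ze^{-8}$ we have $x^{-1/2}\le\varphi(x)$. These contribute at most $\|\varphi\|_n^2=1$.
- The reciprocals of the integers in $(ze^{-8},z)$ sum to at most $9$. By Cauchy–Schwarz, these nodes contribute at most $3$.

This proves (11). By Theorem 2, $\varphi_{n,b_n}$ tends to zero at each fixed node along a subsequence of the bad levels. Along it, $\limsup R_n(b_n)\le8\limsup\sqrt x\,g(x)<g(x_1)$, contrary to (2). ∎

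**Theorem 10.** *An unweighted geometric scheme is correct for $f$ if $g(x)=O((\log x)^{-1/2})$.*

**Proof.** We have $g(x_i)=O(i^{-1/2})$ and $c(i-1)\le t_i\le C(i-1)$ for positive constants $c,C$. Thus $\langle g,u_b\rangle=O(1+b^{-1/2})$ and $\|u_b\|^2\ge\max(1,1/(2Cb))$, so $0<S(g)<\infty$. For fixed $b>0$, $u_b$ is summable and $R_n(b)\to\langle g,u_b\rangle/\|u_b\|$. Hence
$$\liminf R_n(b_n)\ge S(g).\tag{12}$$

Suppose that the scheme is not correct, and consider the bad levels. When $b_n>0$, (10) and $\|g\|_n^2=o(n)$ provide indices $i\le n/3$ and $2n/3\le j\le n$ at which $u/\bar u\to1$. Since $t_i/t_n-i/n\to0$ uniformly for $i\le n$, it follows that $b_nt_n\to0$. Therefore, uniformly for $i\le n$ and with $\beta=2/t_n$,
$$\sqrt n\,\varphi_{n,b_n}(x_i)=\sqrt3\,(1-2i/n)+o(1)\le\sqrt3\,u_\beta(x_i)+o(1).$$
Now $\sum_{i\le n}g(x_i)=O(\sqrt n)$, and $\|u_\beta\|^2/n\to\int_0^\infty e^{-4z}dz=1/4$ by dominated convergence. So
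$$R_n(b_n)\le\sqrt{3/n}\;S(g)\,\|u_\beta\|+o(1)=\tfrac{\sqrt3}2S(g)+o(1),$$
which contradicts (12). ∎

### 5.2. The matching examples

At the thresholds we use arcs on which the logarithmic fit beats every positive exponent by a definite margin. Let $\rho_n=1$ for a linear scheme and $\rho_n=t_n$ for a geometric one. Put
$$z=\frac{t_n-t}{\rho_n},\qquad d_{n,b}=\frac{\varphi_{n,0}-\varphi_{n,b}}{\|\varphi_{n,0}-\varphi_{n,b}\|_n}\quad(0<b\le\infty).$$
If $\langle g,d_{n,b}\rangle_n>0$ for all $b>0$, then $b_n=0$ and $\alpha_n=+\infty$.

**Theorem 11** (Margin). *Let the scheme be unweighted, and linear or geometric.*

1. *If $h$ is nonincreasing and concave in $t$ on $[x_1,x_n]$, then $\langle h,d_{n,b}\rangle_n\ge0$.*
2. *If $F$ is continuous, bounded, increasing and strictly concave on $[0,\infty)$, there is $\kappa>0$ such that $\langle n^{-1/2}F(z),d_{n,b}\rangle_n\ge\kappa$ for all large $n$ and all $b>0$.*

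**Proof.** Write $\varphi_{n,b}=\cos\vartheta\,\varphi_{n,0}+\sin\vartheta\,q$, where $0<\vartheta<\pi/2$ and $q$ is a unit vector orthogonal to $1$ and $t$. Then
$$\langle h,d_{n,b}\rangle_n=\sin(\vartheta/2)\,\langle h,\varphi_{n,0}\rangle_n+\cos(\vartheta/2)\,\langle-h,q\rangle_n.\tag{13}$$
The first term is nonnegative by Chebyshev's sum inequality. The piecewise linear interpolants of $q$ and $-h$ are convex in $t$, so the second is nonnegative by Theorem 1. This proves part 1.

Suppose that part 2 fails, so that (13), with $h=n^{-1/2}F(z)$, tends to zero along some levels and exponents. The empirical law $\nu_n$ of $z$ on the first $n$ nodes converges weakly to a law $\nu$, which is standard exponential in the linear case and uniform on $[0,1]$ in the geometric case. The integrals $\int e^{z/2}d\nu_n$ are bounded, so all moments converge. In particular,
$$\langle h,\varphi_{n,0}\rangle_n\to\operatorname{Cov}_\nu(F(z),z)\big/\sqrt{\operatorname{Var}_\nu z}>0,$$
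which forces $\vartheta\to0$.

Hence $\sqrt n(\varphi_{n,b}-\varphi_{n,0})$ tends to zero in $L^2(\nu_n)$. It therefore tends to zero at three suitable nodes, with $z$ in $[0,0.2]$, $[0.4,0.6]$ and $[0.8,0.9]$. This excludes $b=\infty$, for which $\varphi_{n,b}$ takes the same value at all three. So $u_b$ is proportional to $e^{sz}$, with $s=b\rho_n$. Comparing ratios of increments, as in (6), gives $s\to0$.

The vector $q$ is the normalized component of $(e^{sz}-1-sz)/s^2$ orthogonal to the affine functions. This expression differs from $z^2/2$ by at most $sz^3e^{sz}$, which tends to zero in $L^2(\nu_n)$. So $\sqrt n\,q-P\to0$ in $L^2(\nu_n)$, where $P$ is the orthonormal quadratic polynomial of $\nu$ with positive leading coefficient. Then (13) tends to $\int(-F)P\,d\nu$, which is positive by Theorem 1. This is a contradiction. ∎

**Theorem 12** (Thresholds). *Let $G:[1,\infty)\to(0,\infty)$ be nonincreasing.*

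1. *An unweighted linear scheme is correct for all learning curves with $g\le G$ if and only if $G(x)=o(x^{-1/2})$.*
2. *An unweighted geometric scheme is correct for all learning curves with $g\le G$ if and only if $G(x)=O((\log x)^{-1/2})$.*
3. *Every unweighted linear scheme fails to be correct for some lexicon curve with $g(x)=O(x^{-1/2})$.*

*In each case of failure, the curve can be chosen so that $\alpha_n=+\infty$ infinitely often.*

**Proof.** Sufficiency follows from Theorems 9 and 10. If the stated condition fails, then $\limsup\sqrt n\,G(x_n)$ is positive in the linear case and infinite in the geometric case.

Take $F(z)=1-e^{-z}$, with its constant $\kappa$ from Theorem 11, and fix $\alpha\in(0,100]$. For large increasing levels $n_k$ and amplitudes $\omega_k>0$, put
$$\varepsilon_k=\omega_kn_k^{-1/2},\qquad h_k=\varepsilon_k\bigl(1-(x/x_{n_k})^{1/\rho_{n_k}}\bigr)_+,\qquad y_k=\sum_{j<k}h_j.$$
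Since $\rho_{n_k}\ge1$, each $h_k$ is convex in $x$. On $[x_1,x_{n_k}]$ it equals $\omega_kn_k^{-1/2}F(z)$, which is concave in $t$. With $\varepsilon_0=\alpha/2$, we shall arrange that
$$\varepsilon_k\le\tfrac12\min(\varepsilon_{k-1},G(x_{n_k})),\qquad\sup_{b>0}|\langle y_k,d_{n_k,b}\rangle_{n_k}|<\kappa\omega_k.\tag{14}$$

Granting (14), $g=\sum_kh_k$ is the gap of a learning curve. If $k$ is the first index with $x_{n_k}>x$, then $g(x)\le2\varepsilon_k\le G(x)$. By Theorem 11, the block $h_k$ contributes at least $\kappa\omega_k$ to $\langle g,d_{n_k,b}\rangle_{n_k}$, and later blocks contribute nonnegative amounts. By (14), the total is positive for all $b>0$. So $\alpha_{n_k}=+\infty$.

*The geometric case.* Take $\omega_k=1+\|y_k\|/\kappa$, and then $n_k$ large with $\sqrt{n_k}\,G(x_{n_k})\ge2\omega_k$. The second condition in (14) follows from Cauchy–Schwarz.

*The linear case.* Take $\omega_k=\omega$, where $0<2\omega<\limsup\sqrt n\,G(x_n)$. Weak limits of unit vectors have norm at most one. Theorem 2 therefore gives, for each nonnegative $y\in\ell^2$,
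$$\limsup_{n\to\infty}\ \sup_{b>0}|\langle y,d_{n,b}\rangle_n|\le S(y).\tag{15}$$

We show that $S(E_n)\to0$ for $E_n=n^{-1/2}e^{-x/x_n}$. Only exponents $b>1/2$ occur in $S$. Fix $\eta>0$ and put $m=\lceil\eta n\rceil$. The first $m$ nodes contribute at most $\sqrt{m/n}$ to $\langle E_n,u_b\rangle/\|u_b\|$. For the others, use $\sum_iE_n(x_i)=O(\sqrt n)$ together with
$$\|u_b\|^2\ge u_b(x_m)^2\sum_{i\le m}\frac{x_m}{x_i},\qquad\sum_{i\le m}\frac{x_m}{x_i}\sim m\log m.$$
Their contribution is $O((\eta\log m)^{-1/2})$, uniformly in $b$. Letting $n\to\infty$ and then $\eta\to0$ proves the assertion.

Since $h_k\le\omega E_{n_k}$, we can require $S(h_k)\le2^{-k-1}\kappa\omega$ at every stage. By subadditivity, $S(y_k)\le\kappa\omega/2$. In view of (15), both conditions in (14) then hold for any sufficiently large $n_k$ with $\sqrt{n_k}\,G(x_{n_k})\ge2\omega$.

*The lexicon curve.* Repeat the linear construction without $G$, using $F(z)=\exp(-e^{-z})$, which is increasing and strictly concave on $[0,\infty)$. Block $k$ consists of $\lceil n_k^{-1/2}/(100p)\rceil$ words of probability $p=1-e^{-1/x_{n_k}}$. For large $n_k$, this gives $h_k=\omega_kE_{n_k}$ with $1\le\omega_k\le2$. The same argument applies if we require $S(h_k)\le2^{-k-1}\kappa$. If we also require $x_{n_k}\ge2x_{n_{k-1}}$, then
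$$\sqrt x\,g(x)=O\Bigl(\sum_k\sqrt{x/x_{n_k}}\;e^{-x/x_{n_k}}\Bigr)=O(1).\qquad∎$$

At the levels constructed here, ordinary power curves approach the least-squares infimum only as their asymptotes tend to infinity. In Theorem 6, by contrast, the misleading trends are ordinary power curves with finite asymptotes.

## 6. Conclusions

Monotonicity, concavity and boundedness do not by themselves make the least-squares backbone converge. For persistent schemes, a guarantee over all such curves holds exactly when the weight given to the sizes between $X$ and $X^2$ is bounded. The error is then of order $1/\log\log x$ on shifted power laws, on sums of two power laws and on the curve of a one-word lexicon. On dense schemes, neither bounded nor canonical anchors restore the guarantee.

The usual unweighted schedules are nevertheless correct on large classes of curves. Constant steps suffice for gaps $o(x^{-1/2})$ and geometric steps for gaps $O((\log x)^{-1/2})$, and neither bound can be enlarged. This is an argument for geometric sampling that is independent of its lower computational cost.

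We have not classified the schemes that are neither sparse nor persistent. Data-dependent schedules, sliding windows, noisy observations and other fitted families also lie outside our results.
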